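\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Mfin}{\mathcal{M}_{\mathrm{fin}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{An Integral Test for Martingale Schr\"odinger Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The martingale Schr\"odinger bridge is the martingale coupling of two distributions on the line that has least entropy relative to their product. Nutz and Wiesel constructed integrable potentials for it under a condition that forces the first marginal to have bounded support, and left open whether this condition can be dropped. We show that it cannot, and replace it by an explicit integral test on the marginals. For irreducible marginals, the test yields finite entropy and integrable potentials for every bounded cost. It is also necessary when the second marginal has regular tails, and for arbitrary marginals it characterizes a robust form of existence. The proof rests on a sharp lower bound for the conditional variance of the bridge.
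\end{abstract}
\maketitle

\section{Introduction}

Schr\"odinger's problem concerns a cloud of independent particles whose distribution is observed to be $\mu$ at one time and $\nu$ at a later one. In static form, one minimizes $\int c\,d\pi+H(\pi|\mu\otimes\nu)$ over the couplings $\pi$ of $\mu$ and $\nu$, where $c$ is a cost and $H$ is relative entropy. If $c$ is bounded, the minimizer has a density $e^{f(x)+g(y)-c(x,y)}$ with integrable functions $f,g$, whatever the marginals; see \cite{Leonard,Nutz}. Integrability is what allows $(f,g)$ to be inserted into the dual problem.

The martingale version of this problem goes back to Henry-Labord\`ere~\cite{HL}. For $\mu,\nu$ on $\R$ in convex order, let $\cM(\mu,\nu)$ be the set of couplings $\pi=\mu(dx)\pi_x(dy)$ such that $\pi_x$ has mean $x$ for $\mu$-a.e.\ $x$. We consider
\begin{equation}\label{eq:opt}
\inf_{\pi\in\cM(\mu,\nu)}\int c\,d\pi+H(\pi|\mu\otimes\nu)
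\end{equation}
and look for an optimizer with density
\begin{equation}\label{eq:gibbs}
\frac{d\pi}{d(\mu\otimes\nu)}(x,y)=e^{f(x)+g(y)-h(x)(y-x)-c(x,y)},
\end{equation}
where $f\in L^1(\mu)$ and $g\in L^1(\nu)$. In financial terms, $f$ and $g$ are option payoffs with finite prices and $h$ is a position in the stock. For $c=0$, Nutz and Wiesel \cite[Theorem~2.4]{NW} obtained such \emph{potentials} under two hypotheses:
\begin{gather}
\text{some $\bar\pi\in\cM(\mu,\nu)$ satisfies $\bar\pi\sim\mu\otimes\nu$ and $H(\bar\pi|\mu\otimes\nu)<\infty$},\label{eq:NW1}\\
\nu((-\infty,\inf\supp\mu])>0\quad\text{and}\quad\nu([\sup\supp\mu,\infty))>0.\label{eq:NW2}
\end{gather}
The first is necessary. The second excludes every $\mu$ with unbounded support, and hence even Gaussian or Black--Scholes marginals. Whether it can be omitted is left open in~\cite{NW}.

We show that integrability depends on how quickly the option prices of the two marginals approach each other in the tails. Let $C_\rho(k)$ be the price under $\rho$ of the out-of-the-money option with strike $k$, and let $I$ be the interior of the convex hull of $\supp\nu$. Our test is
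\begin{equation}\label{eq:J}
J(\mu,\nu):=\int_I\frac{C_\mu(k)}{C_\nu(k)-C_\mu(k)}\,\nu(dk)<\infty.
\end{equation}
The main result (Theorem~\ref{thm:main}) states that for an irreducible pair satisfying~\eqref{eq:J}, the conclusions of \cite[Theorem~2.4]{NW} hold, and they extend to every bounded cost. Finiteness of the entropy is part of the conclusion. Under \eqref{eq:NW1} and~\eqref{eq:NW2} the integrand in~\eqref{eq:J} is bounded, so the earlier theorem is a special case. For $c=0$ we also obtain explicit bounds on the potentials and the entropy, with optimal constant (Theorem~\ref{thm:bounds}).

Theorem~\ref{thm:nec} gives three converses. First, if $\nu$ has regular tails, as the usual continuous distributions do, then \eqref{eq:J} is necessary, with no regularity required of $\mu$. Second, for any irreducible pair, \eqref{eq:J} holds exactly when all irreducible pairs between $\mu$ and $\nu$ with a comparable price gap have potentials. Third, hypothesis~\eqref{eq:NW1} suffices for all $\mu$ only if $\nu$ has atoms at both ends of its support, in which case \eqref{eq:NW2} is automatic. The question of~\cite{NW} therefore has a negative answer. There is even a counterexample where both marginals have strictly positive polynomial densities on $[-1,1]$ (Example~\ref{ex:uniform}).

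Several later works establish dual attainment with a cost. Chen, Conforti, Ren and Wang~\cite{CCRW} assume a martingale coupling with bounded log-density. Carlier, Malamut and Sylvestre~\cite{CMS}, Kazeykina, Ren and Wang~\cite{KRW}, and Bifronte, Ley and Sylvestre~\cite{BLS} work in $\R^d$ with compactly supported marginals, where $\supp\mu$ lies in the interior of the convex hull of $\supp\nu$. On the line, each of these settings makes the integrand in~\eqref{eq:J} bounded. Backhoff, Beiglb\"ock, Bifronte and Ley~\cite{BBBL} develop the structure of the bridge in $\R^d$ given dual attainment, and announce work of Hasenbichler, Pammer and Schrott on dual maximizers for irreducible pairs. We claim no novelty for the form~\eqref{eq:gibbs} \emph{without} integrability, which is also indicated in \cite[Remark~2.6]{NW}. For unregularized martingale transport, nonintegrable dual optimizers appear in \cite[Example~8.4]{BNT}.

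Our approach is an a priori estimate. For $c=0$, the kernels in~\eqref{eq:gibbs} form an exponential family, a structure also used in~\cite{BBBL}, and $f''(x)=1/\Var(\pi_x)$. We bound this variance from below by the variance of an explicit piece of $\nu$ around $x$. That piece is the shadow of an atom in the sense of Beiglb\"ock and Juillet~\cite{BJ}, and we determine its mass by a tangent construction of the kind familiar from Skorokhod embeddings; see, e.g.,~\cite{HP}. For a Dirac initial law, the measure $\nu/(C_\nu-C_\mu)$ in~\eqref{eq:J} occurs as a speed measure in Cox, Hobson and Ob\l\'oj~\cite{CHO}.

The statements are collected in Section~\ref{se:main} and proved in Section~\ref{se:proofs}. Section~\ref{se:closing} contains examples and describes what remains open.

\section{Main Results}\label{se:main}

Let $\mu\preceq_c\nu$ be probability measures on $\R$ in convex order, with finite first moments, where $\nu$ is not a Dirac measure. Everything below is invariant under translations, and we take the common mean to be zero. We write $I=(t_-,t_+)$ for the interior of the convex hull of $\supp\nu$, and $\Mfin(\mu,\nu)$ for the set of $\pi\in\cM(\mu,\nu)$ with $H(\pi|\mu\otimes\nu)<\infty$.

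A \emph{cost} is a bounded Borel function $c:\R^2\to\R$. We call $\pi\in\cM(\mu,\nu)$ a \emph{Gibbs coupling} for $c$ if \eqref{eq:gibbs} holds for some Borel functions $f,g,h:\R\to\R$. If moreover $f\in L^1(\mu)$ and $g\in L^1(\nu)$, we call $(f,g,h)$ \emph{potentials}. Neither the density nor the integrability is affected by an affine shift
\begin{equation}\label{eq:shift}
(f,g,h)\mapsto(f+\alpha x+\beta,\;g-\alpha y-\beta,\;h-\alpha),\qquad\alpha,\beta\in\R.
\end{equation}

For a probability measure $\rho$ with mean $\bar\rho$, let
\[
C_\rho(k):=\min\Big\{\int(y-k)^+\rho(dy),\int(k-y)^+\rho(dy)\Big\}=\frac12\Big(\int|y-k|\,\rho(dy)-|\bar\rho-k|\Big).
\]
The \emph{gap} of the pair is $D:=C_\nu-C_\mu$. For any $\pi\in\cM(\mu,\nu)$, the second expression gives
\begin{equation}\label{eq:gap}
D(k)=\int C_{\pi_x}(k)\,\mu(dx)=\int_{\{x\le k\}}(y-k)^+\,d\pi+\int_{\{x>k\}}(k-y)^+\,d\pi.
\end{equation}

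\begin{assumption}\label{ass:irr}
The pair $(\mu,\nu)$ is irreducible: $D>0$ on $I$ and $\mu(I)=1$.
\end{assumption}

This is the notion of \cite{BJ,BNT}. It holds whenever some $\pi\in\cM(\mu,\nu)$ is equivalent to $\mu\otimes\nu$, by~\eqref{eq:gap} and because a law equivalent to $\nu$ has its mean in $I$. In particular, it is necessary for the existence of a Gibbs coupling.

\begin{assumption}\label{ass:J}
The function $w:=C_\mu/D$ satisfies $J(\mu,\nu)=\int_I w\,d\nu<\infty$.
\end{assumption}

\begin{remark}\label{rk:NW}
Under Assumption~\ref{ass:irr}, $w$ is continuous on $I$. If $t_+>\sup\supp\mu$, then $w$ vanishes near $t_+$. If $\nu$ has an atom at $t_+$, then $C_\mu(k)/C_\nu(k)\le\mu((k,t_+))/\nu(\{t_+\})\to0$ as $k\uparrow t_+$, so that $w(k)\to0$. The same applies at $t_-$. Thus \eqref{eq:NW1} and~\eqref{eq:NW2} imply both assumptions, with $w$ bounded.
\end{remark}

\begin{theorem}[Potentials]\label{thm:main}
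Let Assumptions \ref{ass:irr} and~\ref{ass:J} hold and let $c$ be a cost. Then \eqref{eq:opt} has a finite value and a unique optimizer $\pi^*$. It is the only element of $\cM(\mu,\nu)$ with a density~\eqref{eq:gibbs} such that $f\in L^1(\mu)$ and $g\in L^1(\nu)$.

The potentials are unique up to the shifts~\eqref{eq:shift}, and $h(x)(y-x)\in L^1(\pi)$ for all $\pi\in\Mfin(\mu,\nu)$. If $c=0$, they can be chosen such that $xh(x)\le0$ $\mu$-a.s.
\end{theorem}

\begin{corollary}[Strong duality]\label{co:duality}
In the setting of Theorem~\ref{thm:main}, let $\cD$ be the set of Borel triplets $(f,g,h)$ with $f\in L^1(\mu)$, $g\in L^1(\nu)$ and $h(x)(y-x)\in L^1(\pi)$ for all $\pi\in\Mfin(\mu,\nu)$. The value of~\eqref{eq:opt} equals
\[
\max_{(f,g,h)\in\cD}\int f\,d\mu+\int g\,d\nu-\log\int e^{f(x)+g(y)-h(x)(y-x)-c(x,y)}\,\mu(dx)\nu(dy),
\]
and the maximizers are the potentials, up to adding a constant to $f$.
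\end{corollary}

\begin{proof}
Take a triplet in $\cD$ for which the last integral is finite, and let $\pi$ be the probability measure whose density is proportional to the exponential. The dual objective then equals $\int c\,d\pi^*+H(\pi^*|\mu\otimes\nu)-H(\pi^*|\pi)$. Both claims now follow from Theorem~\ref{thm:main}.
\end{proof}

The quantitative version needs one more definition. Let $F$ be the distribution function of $\nu$ and $Q$ its left-continuous inverse. For $k\in I$ we have $0<D(k)\le C_\nu(k)$, so there are unique numbers $0\le u_-(k)<F(k-)\le F(k)<u_+(k)\le1$ with
\[
\int_{u_-(k)}^{u_+(k)}(Q(s)-k)^+\,ds=\int_{u_-(k)}^{u_+(k)}(k-Q(s))^+\,ds=D(k).
\]
The \emph{window} $\nu_k\le\nu$ is the image under $Q$ of Lebesgue measure on $(u_-(k),u_+(k))$. It has mass $m(k):=u_+(k)-u_-(k)$ and barycenter $k$. We set
\[
v(k):=\frac1{m(k)}\int(y-k)^2\,\nu_k(dy)\in(0,\infty],\qquad K(\mu,\nu):=\int_I\frac{C_\mu(k)}{v(k)}\,dk.
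\]

\begin{theorem}[Bounds]\label{thm:bounds}
Let Assumption~\ref{ass:irr} hold.
\begin{enumerate}[(i)]
\item If $J(\mu,\nu)<\infty$, then $K(\mu,\nu)<\infty$. Moreover, $K(\mu,\nu)\le8\sup_I w$.
\item If $K(\mu,\nu)<\infty$, the conclusions of Theorem~\ref{thm:main} hold for $c=0$. The potentials can be chosen such that $f(0)=h(0)=0$,
\[
h=-f'\quad\text{and}\quad0<f''\le1/v\qquad\text{on }(\inf\supp\mu,\,\sup\supp\mu),
\]
and
\[
H(\pi^*|\mu\otimes\nu)\le\int f\,d\mu\le K(\mu,\nu).
\]
All three upper bounds are equalities if $\nu$ is supported on two points.
\end{enumerate}
\end{theorem}

We turn to necessity. The right tail of $\nu$ is called \emph{regular} if either $\nu$ has an atom at $t_+$, or $\nu$ has a density $\dot\nu$ near $t_+$ and, for some $\Gamma\ge1$,
\begin{equation}\label{eq:regular}
\Gamma^{-1}\le\frac{\dot\nu(k)\,C_\nu(k)}{(1-F(k))^2}\le\Gamma\qquad\text{for a.e.\ $k\in I$ near $t_+$}.
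\end{equation}
Regularity of the left tail is defined symmetrically. The ratio in~\eqref{eq:regular} is the hazard rate times the mean excess. It has a positive finite limit at both ends for the normal, lognormal, uniform, beta, gamma and Weibull laws, and for Pareto and Student laws with finite mean. Regularity is preserved when $\nu$ is multiplied by a density bounded away from $0$ and $\infty$.

\begin{theorem}[Necessity]\label{thm:nec}\leavevmode
\begin{enumerate}[(i)]
\item Let $\nu$ have regular tails and let $c$ be a cost. Potentials exist if and only if Assumptions \ref{ass:irr} and~\ref{ass:J} hold.
\item Let $(\mu,\nu)$ be any irreducible pair and $c=0$. Assumption~\ref{ass:J} holds if and only if potentials exist for every irreducible pair $(\hat\mu,\hat\nu)$ with
\[
\mu\preceq_c\hat\mu\preceq_c\hat\nu\preceq_c\nu\qquad\text{and}\qquad\inf_I\frac{C_{\hat\nu}-C_{\hat\mu}}{C_\nu-C_\mu}>0.
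\]
\item Fix any $\nu$ and let $c=0$. Potentials exist for every $\mu$ satisfying~\eqref{eq:NW1} if and only if $t_-$ and $t_+$ are finite and are both atoms of $\nu$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{se:proofs}

We will repeatedly use Taylor's formula in the form
\begin{equation}\label{eq:taylor}
\int\chi\,d\rho-\chi(\bar\rho)=\int C_\rho(k)\,\chi''(k)\,dk\in[0,\infty].
\end{equation}
By Tonelli's theorem, this holds if $\chi$ is convex and continuous on an interval carrying $\rho$, and $C^2$ in its interior. Without continuity at the endpoints, ``$\ge$'' still holds.

\begin{remark}[Proof idea]
For $c=0$, both $f$ and $-g$ are convex, so by~\eqref{eq:taylor} their integrability is a question about second derivatives. Equation~\eqref{eq:gap} prescribes how much mass must cross each level $k$. The kernels are ordered by likelihood ratio, so if $\pi_k$ were too concentrated, the crossing mass would have to land close to $k$, where $\nu$ has no room for it. This gives $f''\le1/v$ (Lemma~\ref{le:var}). Conversely, if $D(k)$ is small, the conditional law of $x$ given $y$ must change quickly as $y$ passes $k$, which makes $-g''$ large (Lemma~\ref{le:lower}). When $\nu$ has a slowly varying density, both bounds are of the order $\dot\nu/D$.
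\end{remark}

We begin with three lemmas on windows, which only require $D>0$ on $I$. Let $P_\rho(k):=\int(k-y)^+\rho(dy)$. This is a convex function with second derivative $\rho$, and $D=P_\nu-P_\mu$. For $u\in[0,1]$, the largest affine function of slope $u$ below $P_\nu$ is
\[
L_u(k):=\int_0^u(k-Q(s))\,ds.
\]
If $0<u<1$, it touches $P_\nu$ on $[Q(u),Q(u+)]$. The definition of $u_\pm$ can be restated as
\begin{equation}\label{eq:tangent}
[u_-(k),u_+(k)]=\{u:\,L_u(k)\ge P_\mu(k)\},\qquad L_{u_\pm(k)}(k)=P_\mu(k).
\end{equation}

\begin{lemma}\label{le:extremal}
Let $k\in I$ and let $\rho\le\nu$ be a measure with $\int(y-k)^+d\rho=\int(k-y)^+d\rho=D(k)$. Then
\[
\rho(\R)\le m(k)\qquad\text{and}\qquad\int(y-k)^2\,d\rho\ge m(k)v(k).
\]
Moreover, $v\ge4D^2$, and $K(\mu_0,\nu)\le K(\mu,\nu)$ whenever $\mu_0\preceq_c\mu$.
\end{lemma}

\begin{proof}
On $(k,\infty)$, the measures $(y-k)\nu_k(dy)$ and $(y-k)\rho(dy)$ have the same mass and are dominated by $(y-k)\nu(dy)$. The first is the leftmost measure with these properties, so it is stochastically smaller than the second. We integrate the monotone functions $1/(y-k)$ and $y-k$, argue symmetrically on $(-\infty,k)$, and note that $\nu_k(\{k\})=\nu(\{k\})$. This proves the two inequalities.

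The Cauchy--Schwarz inequality gives $(2D)^2\le m^2v\le v$. Finally, if $\mu_0\preceq_c\mu$, a multiple of the window of $(\mu_0,\nu)$ is an admissible $\rho$. Its normalized variance is therefore at least $v(k)$, while $C_{\mu_0}\le C_\mu$.
\end{proof}

Let $\tilde\mu:=(\mu+\nu)/2$. The pair $(\tilde\mu,\nu)$ has gap $D/2$, and we mark its window quantities with a tilde. We have $u_-<\tilde u_-<\tilde u_+<u_+$. In particular, the convex hull of $\supp\tilde\nu_k$ is a compact interval, with endpoints $a(k):=Q(\tilde u_-(k)+)$ and $b(k):=Q(\tilde u_+(k))$.

\begin{lemma}\label{le:slopes}
The functions $\tilde u_\pm$ are continuous and nondecreasing. The inequality
\begin{equation}\label{eq:dominated}
\rho([k,l])\le u_+(l)-u_-(k)\qquad\text{for all $k\le l$ in $I$}
\end{equation}
holds for $\rho(dk)=\frac{D(k)}{8v(k)}\,dk$, and also for every probability measure $\rho$ with $\mu\preceq_c\rho\preceq_c\nu$.
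\end{lemma}

\begin{proof}
The jointly continuous function $L_u(k)-P_{\tilde\mu}(k)$ is positive for $u$ strictly between $\tilde u_\pm(k)$ and negative outside $[\tilde u_-(k),\tilde u_+(k)]$. This gives continuity. Let $k<l$ and $u=\tilde u_+(k)$. If $l\ge Q(u)$, then $\tilde u_+(l)>F(l)\ge u$. Otherwise, $L_u$ dominates the convex function $P_{\tilde\mu}$ at $k$ and at $Q(u)$, hence at $l$, and \eqref{eq:tangent} gives $\tilde u_+(l)\ge u$. The argument for $\tilde u_-$ is symmetric.

At a point where $\tilde u_\pm$ and $P_{\tilde\mu}$ are differentiable, we differentiate $L_{\tilde u_+(k)}(k)=P_{\tilde\mu}(k)$ from the left and $L_{\tilde u_-(k)}(k)=P_{\tilde\mu}(k)$ from the right. Subtracting the results,
\[
(b-k)\,\tilde u_+'+(k-a)\,\tilde u_-'=\tilde m\qquad\text{a.e.}
\]
Lemma~\ref{le:extremal}, applied to $(\tilde\mu,\nu)$ and $\nu_k/2$, gives $m\le2\tilde m$. The measure $\nu_k-\tilde\nu_k$ is carried by the complement of $(a,b)$ and integrates both $(y-k)^+$ and $(k-y)^+$ to $D/2$. Hence $mv\ge(b-a)D/2$, and
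\[
\frac Dv\le\frac{4\tilde m}{b-a}\le4(\tilde u_+'+\tilde u_-')\qquad\text{a.e.}
\]
Integration over $[k,l]$ yields \eqref{eq:dominated} for the first measure.

Now let $\mu\preceq_c\rho\preceq_c\nu$, and let $u$ be $\rho((-\infty,k))$ or $\rho((-\infty,k])$. The supporting line of $P_\rho$ at $k$ with slope $u$ lies below $P_\nu$, hence below $L_u$. Thus $L_u(k)\ge P_\rho(k)\ge P_\mu(k)$, so $u\in[u_-(k),u_+(k)]$. This implies~\eqref{eq:dominated}.
\end{proof}

\begin{lemma}\label{le:weak}
Let $\rho$ satisfy~\eqref{eq:dominated} and let $I_+:=(0,t_+)$. If $\int_{I_+}w\,d\nu<\infty$, then $\int_{I_+}w\,d\rho<\infty$. The same holds on $(t_-,0)$.
\end{lemma}

\begin{proof}
Let $M>w(0)$ and let $(\alpha,\beta)$ be a component of the open set $I_+\cap\{w>M\}$. The function $G:=C_\mu/M-D$ tends to zero at $\alpha$ and at $\beta$. This includes the case $\beta=t_+$, since $C_\nu$ tends to zero there. Moreover, $G+P_\nu=C_\mu/M+P_\mu$ is convex on $[0,\infty)$. Comparing its difference quotients on $[\alpha,k]$ and $[k,\beta]$ gives
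\[
\frac{G(k)}{k-\alpha}+\frac{G(k)}{\beta-k}\le F(\beta-)-F(\alpha)=\nu((\alpha,\beta)),\qquad\alpha<k<\beta,
\]
where a limit is taken if $\beta=\infty$. On the other hand, the definition of $u_\pm$ implies
\[
u_+(k)\le F(\beta-)+\frac{D(k)}{\beta-k},\qquad u_-(k)\ge F(\alpha)-\frac{D(k)}{k-\alpha}.
\]
As $D\le G$ on $\{w>2M\}$, we obtain $u_+(l)-u_-(k)\le3\nu((\alpha,\beta))$ for all $k\le l$ in $(\alpha,\beta)\cap\{w>2M\}$. Using~\eqref{eq:dominated} and summing over the components,
\[
\rho(I_+\cap\{w>2M\})\le3\,\nu(I_+\cap\{w>M\}).
\]
Since $\rho(I)\le1$, the claim follows by integrating over $M>w(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}(i)]
We have $K(\mu,\nu)=8\int w\,d\rho$ for the first measure $\rho$ in Lemma~\ref{le:slopes}. The two claims follow from Lemma~\ref{le:weak} and $\rho(I)\le1$.
\end{proof}

The next lemma is the key estimate. It assumes no integrability.

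\begin{lemma}\label{le:var}
Let $\pi$ be a Gibbs coupling for $c=0$. There is an interval $S\subseteq I$ with $\mu(S)=1$ such that, after an affine shift and a modification on a $\mu$-nullset, $f$ and $h$ are continuous on $S$, $f(0)=h(0)=0$, and
\[
h=-f',\qquad0<f''\le1/v\qquad\text{in the interior of $S$}.
\]
Moreover, $\pi_0:=e^g\nu$ is a probability measure and
\begin{equation}\label{eq:chain}
H(\pi|\mu\otimes\nu)+H(\nu|\pi_0)=\int f\,d\mu\le K(\mu,\nu).
\end{equation}
In particular, if $K(\mu,\nu)<\infty$, then $f\in L^1(\mu)$ and $g\in L^1(\nu)$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\Theta$ be the interval of all $\theta$ with $\int(1+|y|)e^{\theta y+g(y)}\nu(dy)<\infty$, and let $\Lambda(\theta):=\log\int e^{\theta y+g(y)}\nu(dy)$. The mean of the law $e^{\theta y+g(y)-\Lambda(\theta)}\nu(dy)$ is continuous and strictly increasing in $\theta\in\Theta$. In the interior of $\Theta$, the mean is $\Lambda'$ and the variance is $\Lambda''$. Let $S\subseteq I$ be the range of the mean. For $k\in S$, let $\theta(k)$ be the parameter with mean $k$, and let $\pi_k$ be the corresponding law.

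By~\eqref{eq:gibbs} and the martingale property, $\mu(S)=1$, the family $(\pi_k)$ is a version of the kernel of $\pi$, and
\[
h(x)=-\theta(x),\qquad f(x)=x\theta(x)-\Lambda(\theta(x))\qquad\mu\text{-a.s.}
\]
We use these versions on $S$. As $0\in S$, an affine shift achieves $\theta(0)=0$ and $\Lambda(0)=0$. In the interior of $S$ we have $f'=\theta$ and $f''(k)=1/\Var(\pi_k)$.

\emph{Step 2.} Fix $k$ in the interior of $S$. We show that $V:=\Var(\pi_k)\ge v(k)$. Using the exponential versions of the densities, define
\[
\phi_-(y):=\int_{\{x\le k\}}\frac{d\pi_x}{d\pi_k}(y)\,\mu(dx),\qquad\phi_+(y):=\int_{\{x>k\}}\frac{d\pi_x}{d\pi_k}(y)\,\mu(dx).
\]
Then $\phi_-$ is nonincreasing, $\phi_+$ is nondecreasing, and $\nu=(\phi_-+\phi_+)\pi_k$. Both functions are finite at $k$ because $\pi_k$ charges both sides of $k$. Set
\[
\delta:=\int(y-k)^+d\pi_k=\int(k-y)^+d\pi_k>0.
\]
Consider the probability measure $\gamma(dy):=\delta^{-1}(y-k)^+\pi_k(dy)$ and the number $s_-:=\int\phi_-\,d\gamma\le\phi_-(k)$. The measure
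\[
\rho_-:=\big(s_-\1_{(-\infty,k]}+\phi_-\1_{(k,\infty)}\big)\pi_k\le\phi_-\pi_k
\]
integrates both $(y-k)^+$ and $(k-y)^+$ to $s_-\delta$. By Chebyshev's association inequality, $\phi_-$ is nonnegatively correlated with $1/(y-k)$ under $\gamma$, and nonpositively with $y-k$. These two facts read
\[
\rho_-(\R)\ge s_-,\qquad\int(y-k)^2\,d\rho_-\le s_-V.
\]
Symmetrically, $s_+:=\delta^{-1}\int(k-y)^+\phi_+\,d\pi_k$ gives a measure $\rho_+\le\phi_+\pi_k$ with the analogous properties. By~\eqref{eq:gap} we have $(s_-+s_+)\delta=D(k)$. Hence Lemma~\ref{le:extremal} applies to $\rho:=\rho_-+\rho_+\le\nu$ and yields
\[
m(k)v(k)\le\int(y-k)^2\,d\rho\le(s_-+s_+)V\le\rho(\R)V\le m(k)V.
\]

\emph{Step 3.} By~\eqref{eq:taylor} and Step~2, $\int f\,d\mu\le K(\mu,\nu)$. Since $f(x)=H(\pi_x|\pi_0)\ge0$, we have $\int f\,d\mu=H(\pi|\mu\otimes\pi_0)$, and the chain rule for relative entropy gives~\eqref{eq:chain}. Finally, $g^+\le e^g\in L^1(\nu)$ and $H(\nu|\pi_0)=-\int g\,d\nu$, which proves the last assertion.
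\end{proof}

A bounded cost can be removed at the price of changing the marginals.

\begin{lemma}\label{le:cost}
Let $\pi$ be a Gibbs coupling for $c$ with triplet $(f,g,h)$, and let $\kappa:=e^{2\|c\|_\infty}$. Let $\pi_x^\circ$ be the probability measure proportional to $e^{g(y)-h(x)y}\nu(dy)$, with mean $\xi(x)$. The law of $(\xi(x),y)$ under $\mu(dx)\pi_x^\circ(dy)$ is a Gibbs coupling of its marginals $(\mu^\circ,\nu^\circ)$ for the zero cost. Its triplet can be chosen such that $h^\circ\circ\xi=h$ $\mu$-a.s.\ and $g^\circ-g$ is bounded. If $D^\circ$ denotes the gap of $(\mu^\circ,\nu^\circ)$, then the ratios
\[
\frac{d\pi_x^\circ}{d\pi_x},\qquad\frac{d\nu^\circ}{d\nu},\qquad\frac{C_{\nu^\circ}}{C_\nu},\qquad\frac{D^\circ}{D}
\]
take values in $[\kappa^{-1},\kappa]$. In particular, $J(\mu^\circ,\nu^\circ)<\infty$ if and only if $J(\mu,\nu)<\infty$.
\end{lemma}

\begin{proof}
For $\mu$-a.e.\ $x$, the measure $\pi_x^\circ$ is the normalization of $e^{c(x,\cdot)}\pi_x$. This bounds the first ratio. The second and third follow by integration, and the fourth follows from the first equality in~\eqref{eq:gap}. As in Step~1 above, $\xi(x)$ determines $h(x)$ and $\pi^\circ_x$. This gives the Gibbs form, with $g^\circ=g-\log(d\nu^\circ/d\nu)$. The last claim holds because $1+w=C_\nu/D$.
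\end{proof}

We now construct a Gibbs coupling. Approximation by finitely many linear constraints is a classical device for entropy projections; cf.\ \cite{Csiszar,Nutz}. Lemma~\ref{le:var} controls the entropy and keeps the limiting density positive.

\begin{lemma}\label{le:exist}
Let Assumption~\ref{ass:irr} hold, and suppose that $K(\mu,\nu)<\infty$ or $\Mfin(\mu,\nu)\ne\emptyset$. Then for every cost $c$ there is a Gibbs coupling in $\Mfin(\mu,\nu)$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $(\cA_n)$ be refining finite partitions of $\R$ into intervals that generate the Borel $\sigma$-field, and discard the $\mu$-null cells. Let $x_A\in I$ be the barycenter of $\mu|_A$. Set $T_n:=x_A$ on $A\in\cA_n$, and let $\mu_n\preceq_c\mu$ be the law of $T_n$ under $\mu$. For a family $\ell=(\ell_A)_{A\in\cA_n}$ of affine functions, define
\[
\Phi(\ell):=\int\log\Big(\sum_A\int_Ae^{\ell_A(y)-c(x,y)}\mu(dx)\Big)\nu(dy)-\sum_A\mu(A)\ell_A(x_A).
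\]
This function is finite and differentiable, and it is unchanged when one affine function is added to all $\ell_A$. With $\chi:=\max_A\ell_A$, it differs by a bounded amount from the continuous, positively homogeneous function
\[
\Phi_\infty(\ell):=\int\chi\,d(\nu-\mu_n)+\sum_A\mu(A)(\chi-\ell_A)(x_A).
\]
Both terms are nonnegative. Since $P_\nu-P_{\mu_n}\ge D>0$ on $I$, the first vanishes only if $\chi$ is affine on $I$. If the second vanishes as well, each $\ell_A$ touches $\chi$ at a point of $I$, so all $\ell_A$ coincide. Thus $\Phi$ is coercive modulo its invariance and has a minimizer $\ell$.

Let $-g_n(y)$ be the logarithm appearing in $\Phi(\ell)$. Set
\[
p_n(x,y):=e^{\ell_A(y)+g_n(y)-c(x,y)}\quad\text{for }x\in A,\qquad\pi_n:=p_n\,(\mu\otimes\nu).
\]
The definition of $g_n$ and the first-order conditions show that $\pi=\pi_n$ satisfies
\begin{equation}\label{eq:cells}
\pi(\R\times\cdot)=\nu,\qquad\pi(A\times\R)=\mu(A),\qquad\int_{A\times\R}y\,d\pi=\int_Ax\,d\mu\qquad(A\in\cA_n).
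\end{equation}
Therefore the law $\bar\pi_n$ of $(T_n(x),y)$ under $\pi_n$ is a Gibbs coupling of $(\mu_n,\nu)$. Its cost is $-\log\big(\mu(A)^{-1}\int_Ae^{-c(x,y)}\mu(dx)\big)$ at $(x_A,y)$, which is bounded by $\|c\|_\infty$.

\emph{Step 2.} Let $E_n:=-\min\Phi$. Every $\pi$ satisfying~\eqref{eq:cells} has $\int(\log p_n+c)\,d\pi=E_n$, so that
\begin{equation}\label{eq:pyth}
H(\pi|\pi_n)=\int c\,d\pi+H(\pi|\mu\otimes\nu)-E_n.
\end{equation}
It follows that $E_n=\int c\,d\pi_n+H(\pi_n|\mu\otimes\nu)$ and $H(\pi_{n'}|\pi_n)=E_{n'}-E_n$ for $n'\ge n$.

The nondecreasing sequence $(E_n)$ is bounded. If $\Mfin(\mu,\nu)\ne\emptyset$, this is clear from~\eqref{eq:pyth}. Suppose instead that $K(\mu,\nu)<\infty$. For $c=0$, Lemmas \ref{le:var} and~\ref{le:extremal} give
\[
E_n=H(\bar\pi_n|\mu_n\otimes\nu)\le K(\mu_n,\nu)\le K(\mu,\nu),
\]
and a general cost changes $\Phi$, hence $E_n$, by at most $\|c\|_\infty$.

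By Pinsker's inequality, $p_n$ converges in $L^1(\mu\otimes\nu)$ to some $p$. After passing to a subsequence, it also converges a.e. The measure $\pi:=p\,(\mu\otimes\nu)$ has finite entropy by Fatou's lemma. It satisfies \eqref{eq:cells} for all $n$, since the fixed second marginal makes $y$ uniformly integrable. Hence $\pi\in\Mfin(\mu,\nu)$.

\emph{Step 3.} We show that $p>0$ a.e. For $x\in A\in\cA_n$, let $\theta_n(x)$ be the slope of $\ell_A$, and let $\xi_n(x)$ be the mean that Lemma~\ref{le:cost}, applied to $\bar\pi_n$, assigns to $x_A$. Let $\kappa:=e^{2\|c\|_\infty}$. Lemmas \ref{le:cost} and~\ref{le:var}, together with the bound $v\ge4D^2$ of Lemma~\ref{le:extremal}, yield
\[
|\theta_n(x)-\theta_n(x')|\le\Big|\int_{\xi_n(x)}^{\xi_n(x')}\frac{\kappa^2}{4D(k)^2}\,dk\Big|.
\]
The laws of $\xi_n$ under $\mu$ are tight in $I$. Indeed, $\int|\xi_n|\,d\mu\le\kappa\int|y|\,d\nu$, and at a finite endpoint $t$ of $I$ we have $|\xi_n-t|\ge\kappa^{-1}|T_n-t|$, where $T_n(x)\to x\in I$ $\mu$-a.s. Consequently, $\theta_n(x)-\theta_n(x')$ is bounded in $(\mu\otimes\mu)$-probability, and $\liminf_n|\theta_n(x)-\theta_n(x')|<\infty$ a.s. We also have
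\[
p_n(x,y)\,p_n(x',y')\ge\kappa^{-2}e^{-|\theta_n(x)-\theta_n(x')||y-y'|}\,p_n(x,y')\,p_n(x',y).
\]
Thus, for a.e.\ $(x,y,x',y')$, if $p(x,y')p(x',y)>0$ then $p(x,y)>0$. Since $\iint p(x,y')p(x',y)\,\mu(dx')\nu(dy')=1$ for a.e.\ $(x,y)$, the claim follows.

\emph{Step 4.} Choose $x_0$ such that $\log p_n(x_0,\cdot)$ has the finite limit $\log p(x_0,\cdot)$ $\nu$-a.s., and set $g:=\log p(x_0,\cdot)+c(x_0,\cdot)$. For $\mu$-a.e.\ $x$, the affine functions
\[
(\log p_n+c)(x,\cdot)-(\log p_n+c)(x_0,\cdot)
\]
converge $\nu$-a.s. As $\nu$ is not a Dirac measure, their coefficients converge. Writing the limit as $f(x)-h(x)(y-x)$ gives~\eqref{eq:gibbs}.
\end{proof}

The following verification argument is essentially the one in~\cite{NW}. We include it to cover the cost.

\begin{lemma}\label{le:verify}
Let $\pi^*$ be a Gibbs coupling with potentials $(f,g,h)$. Then $\pi^*$ has finite entropy and is the unique optimizer of~\eqref{eq:opt}. The potentials are unique up to~\eqref{eq:shift}, and $h(x)(y-x)\in L^1(\pi)$ for all $\pi\in\Mfin(\mu,\nu)$.
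\end{lemma}

\begin{proof}
The function $H(\pi^*_x|\nu)=f(x)+\int(g-c(x,\cdot))\,d\pi_x^*$ is $\mu$-integrable, so $\pi^*\in\Mfin(\mu,\nu)$. Let $p$ be its density, and let $\pi\in\Mfin(\mu,\nu)$ have density $q$. From $q\log p\le q\log q-q+p$ we obtain $(\log p)^+\in L^1(\pi)$, and hence $(h(x)(y-x))^-\in L^1(\pi)$. By the martingale property, the positive part has the same integral. Therefore
\[
\int c\,d\pi+H(\pi|\mu\otimes\nu)=\int f\,d\mu+\int g\,d\nu+H(\pi|\pi^*),
\]
which shows that $\pi^*$ is the unique optimizer. If two triplets represent $p$, evaluating at a typical $x$ shows that their second components differ $\nu$-a.s.\ by an affine function. After a shift they agree. The other components then agree $\mu$-a.s., because $\nu$ is not a Dirac measure.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:bounds}(ii) and~\ref{thm:main}]
Theorem~\ref{thm:bounds}(ii) follows from Lemmas \ref{le:exist}, \ref{le:var} and~\ref{le:verify}. If $\nu$ is supported on two points, a law on these points is determined by its mean. Then $\pi_k=\nu_k/m(k)$ and $\pi_0=\nu$, which gives the equalities.

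In the setting of Theorem~\ref{thm:main}, Theorem~\ref{thm:bounds}(i) and Lemma~\ref{le:exist} provide a Gibbs coupling $\pi^*\in\Mfin(\mu,\nu)$ with some triplet $(f,g,h)$. The pair from Lemma~\ref{le:cost} satisfies $J(\mu^\circ,\nu^\circ)<\infty$, hence $K(\mu^\circ,\nu^\circ)<\infty$. Lemma~\ref{le:var} gives $g^\circ\in L^1(\nu^\circ)$, so $g\in L^1(\nu)$. As the entropy is finite, the log-density belongs to $L^1(\pi^*)$, and therefore so does $f(x)-h(x)(y-x)$. Conditioning on $x$ shows that $f\in L^1(\mu)$. Lemma~\ref{le:verify} now applies, and the sign of $h$ for $c=0$ comes from Lemma~\ref{le:var}.
\end{proof}

All three parts of Theorem~\ref{thm:nec} rest on the following lower bound.

\begin{lemma}\label{le:lower}
Suppose that potentials exist for $c=0$. Then there is a smooth convex function $\psi$ on $I$ with
\begin{equation}\label{eq:psi}
\int_IC_\nu(k)\,\psi''(k)\,dk<\infty
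\end{equation}
and the following property. If $a<k<b$ are points of $I$ and $M\ge2$ satisfies
\[
\int_{[a,k]}(k-y)\,\nu(dy)\ge MD(k),\qquad\int_{[k,b]}(y-k)\,\nu(dy)\ge MD(k),
\]
then $\psi'(b)-\psi'(a)\ge(\log M)/(b-a)$.
\end{lemma}

\begin{proof}
The function $\psi(y):=\log\int e^{f(x)-h(x)(y-x)}\mu(dx)$ is convex and equals $-g$ $\nu$-a.s. It is therefore finite on $I$, and smooth there as the logarithm of a Laplace transform. Now \eqref{eq:psi} follows from~\eqref{eq:taylor}.

The conditional law of $x$ given $y$ is $\gamma_y(dx):=e^{f(x)-h(x)(y-x)-\psi(y)}\mu(dx)$. Since $-h$ is increasing on a set of full measure by Lemma~\ref{le:var}, the function $q(y):=\gamma_y((-\infty,k])$ is nonincreasing. Set $s:=q(b)$ and $s':=1-q(a)$. By~\eqref{eq:gap},
\[
D(k)=\int(y-k)^+q\,d\nu+\int(k-y)^+(1-q)\,d\nu\ge MD(k)(s+s').
\]
As $D(k)>0$, we get $s+s'\le1/M\le1/2$ and $ss'\le1/(4M^2)$. The data processing inequality for the partition of $\R$ at $k$ now gives
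\begin{align*}
(b-a)(\psi'(b)-\psi'(a))&=H(\gamma_a|\gamma_b)+H(\gamma_b|\gamma_a)\\
&\ge(1-s-s')\log\frac{(1-s)(1-s')}{ss'}\ge\frac12\log(2M^2).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}(i)]
Sufficiency is Theorem~\ref{thm:main}. Suppose that potentials exist, so that the pair is irreducible. We may assume $c=0$. Indeed, the passage to $(\mu^\circ,\nu^\circ)$ in Lemma~\ref{le:cost} preserves regularity, the integrability of $g$, and the finiteness or infiniteness of $J$, while the proof of Lemma~\ref{le:lower} uses no integrability of $f$. By symmetry and Remark~\ref{rk:NW}, it suffices to show that $C_\nu/D$ is $\nu$-integrable near $t_+$ when $t_+$ is not an atom and \eqref{eq:regular} holds.

\emph{Step 1.} Near $t_+$, the mean excess $\lambda:=C_\nu/(1-F)$ satisfies
\[
|\lambda'|=\Big|\frac{\dot\nu\,C_\nu}{(1-F)^2}-1\Big|\le\Gamma,\qquad(\log C_\nu)'=-\frac1\lambda,\qquad\dot\nu\asymp\frac{C_\nu}{\lambda^2}.
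\]
Here and below, implicit constants depend only on $\Gamma$. Starting from $z_0>0$ close to $t_+$, define $z_{j+1}:=z_j+\lambda(z_j)/(2\Gamma)$. Since $\lambda$ is continuous and $0<\lambda(z)\le t_+-z$, we have $z_j\uparrow t_+$. On $B_j:=[z_j,z_{j+1}]$ we have $|\lambda-\lambda(z_j)|\le\lambda(z_j)/2$, and $\log C_\nu$ varies by at most $1$. For $j\ge1$, let $B_j^*:=B_{j-1}\cup B_j\cup B_{j+1}$ and let $n_j$ be the essential infimum of $\dot\nu$ on $B_j^*$. Then
\[
|B_{j\pm1}|\asymp\lambda(z_j),\qquad\text{and}\qquad C_\nu\asymp C_\nu(z_j),\quad\dot\nu\asymp n_j\asymp\frac{C_\nu(z_j)}{\lambda(z_j)^2}\quad\text{on }B_j^*.
\]
Define $Z_j:=\{k\in B_j:\,D(k)\le\eps C_\nu(k)\}$, and $r(k):=2\sqrt{D(k)/n_j}$ for $k\in Z_j$. If $\eps=\eps(\Gamma)$ is small enough, then $[k-r(k),k+r(k)]\subseteq B_j^*$. As $n_jr(k)^2/2=2D(k)$, Lemma~\ref{le:lower} with $M=2$ yields
\begin{equation}\label{eq:local}
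\int_{k-r(k)}^{k+r(k)}\psi''\ge\frac{\log2}{2r(k)},\qquad k\in Z_j.
\end{equation}

\emph{Step 2.} Fix $j$ and choose $k_1,k_2,\dots$ successively, where $k_i$ minimizes $r$ over the compact set of $k\in Z_j$ with $|k-k_l|\ge r(k)+r(k_l)$ for all $l<i$. Since $r$ is continuous and positive, the procedure terminates. The intervals $[k_i-r(k_i),k_i+r(k_i)]$ have disjoint interiors. Each $k\in Z_j$ is eliminated at some step $i$, and then $r(k)\ge r(k_i)$ and $|k-k_i|<2r(k)$. Hence, by~\eqref{eq:local},
\[
\int_{Z_j}\frac{dk}{r(k)^2}\le\sum_i\int_\R\min\Big\{\frac1{r(k_i)^2},\frac4{(k-k_i)^2}\Big\}dk=\sum_i\frac8{r(k_i)}\le\frac{16}{\log2}\int_{B_j^*}\psi''.
\]
As $\dot\nu/D\asymp r^{-2}$ on $Z_j$, it follows that $\int_{Z_j}(C_\nu/D)\,d\nu\lesssim\int_{B_j^*}C_\nu\psi''$. The sum over $j$ is finite by~\eqref{eq:psi}. On $B_j\setminus Z_j$ we have $C_\nu/D\le1/\eps$, which completes the proof.
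\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}(ii)]
Let $J(\mu,\nu)<\infty$ and let $(\hat\mu,\hat\nu)$ be as stated, with gap $\hat D\ge\eps D$. This pair has the same interval $I$, and $C_{\hat\mu}/\hat D\le(1+w)/\eps$. By Lemmas \ref{le:slopes} and~\ref{le:weak}, $\int_Iw\,d\hat\nu<\infty$. Thus Theorem~\ref{thm:main} applies to $(\hat\mu,\hat\nu)$.

Conversely, let $J(\mu,\nu)=\infty$. We may assume that $\int_{I_+}w\,d\nu=\infty$, so $t_+$ is not an atom by Remark~\ref{rk:NW}. We construct an admissible pair without potentials.

\emph{Step 1.} We have $\tilde u_-(k)\to1$ as $k\uparrow t_+$, because $\int_{\tilde u_-(k)}^1(k-Q)^+\,ds=D(k)/2\to0$ and $Q<t_+$ on $(0,1)$. By Lemma~\ref{le:slopes}, there are $0=z_0<z_1<\cdots$ with $\tilde u_-(z_{j+1})=\tilde u_+(z_j)$. Since $\tilde m$ is continuous and positive on $I$, we have $z_j\uparrow t_+$. Set $m_j:=\tilde m(z_j)$ and $W_j:=[a(z_j),b(z_j)]$. These intervals have disjoint interiors, and
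\[
\nu=\nu^-+\sum_{j\ge0}\tilde\nu_{z_j},
\]
where $\nu^-$ is carried by $(-\infty,0)$. Define $\eta:=\nu^-+\sum_jm_j\delta_{z_j}\preceq_c\nu$. Outside the interiors of the $W_j$ we have $P_\eta=P_\nu$. On $W_j$, the function $P_\eta$ is affine on either side of $z_j$, and $P_\eta(z_j)=P_{\tilde\mu}(z_j)$ by~\eqref{eq:tangent}. Convexity of $P_{\tilde\mu}$ gives $\tilde\mu\preceq_c\eta$.

The gap of $(\mu,\eta)$ thus lies between $D/2$ and $D$. We apply Lemmas \ref{le:slopes} and~\ref{le:weak} to this pair, with $\rho=\tilde\mu$. Since $\int_{I_+}w\,d\tilde\mu=\infty$, they show that
\begin{equation}\label{eq:diverge}
\sum_{j\ge1}m_jw(z_j)=\int_{I_+}w\,d\eta=\infty.
\end{equation}

\emph{Step 2.} Let $r_j:=D(z_j)/(4m_j)$. The restrictions of $\tilde\nu_{z_j}$ to $(-\infty,z_j]$ and $(z_j,\infty)$ have their barycenters at distance at least $2r_j$ from $z_j$. Therefore $[z_j-2r_j,z_j+2r_j]\subseteq W_j$, and
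\[
\hat\nu:=\nu^-+\sum_j\frac{m_j}2(\delta_{z_j-r_j}+\delta_{z_j+r_j})\qquad\text{satisfies}\qquad\eta\preceq_c\hat\nu\preceq_c\nu.
\]
Let $T$ be a supporting line of $P_{\hat\nu}$ at $z_1$. Define a law $\sigma$ by $P_\sigma:=\max\{P_\mu,T\}$ on $(-\infty,z_1]$ and $P_\sigma:=P_{\hat\nu}$ on $[z_1,\infty)$. Then $\mu\preceq_c\sigma\preceq_c\hat\nu$. We also have $\sigma(I)=1$: if $t_-$ is finite, then $T(t_-)<0$ because $\hat\nu$ charges $(t_-,z_1)$, so $\sigma=\mu$ near $t_-$. Now set
\[
\hat\mu:=\tfrac{15}{16}\sigma+\tfrac1{16}\mu.
\]
The pair $(\hat\mu,\hat\nu)$ is irreducible. Its gap satisfies $\hat D\ge D/32$ on $I$ and $\hat D\le D/16$ on $[z_1,t_+)$.

\emph{Step 3.} Suppose that $(\hat\mu,\hat\nu)$ has potentials, and let $\psi$ be given by Lemma~\ref{le:lower}. For $j\ge1$ we have $m_jr_j/2=D(z_j)/8\ge2\hat D(z_j)$, so $\psi'$ increases by at least $(\log2)/(2r_j)$ on $[z_j-r_j,z_j+r_j]$. On this interval,
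\[
2C_{\hat\nu}\ge C_\nu(z_j+r_j)\ge\frac12\int_{\tilde u_+(z_j)}^1(Q-z_j)\,ds=\frac12C_{\tilde\mu}(z_j)\ge\frac12C_\mu(z_j),
\]
where we used that $Q\ge z_j+2r_j$ on the range of integration. Hence
\[
\int_IC_{\hat\nu}\psi''\ge\sum_{j\ge1}\frac{C_\mu(z_j)\log2}{8r_j}=\frac{\log2}2\sum_{j\ge1}m_jw(z_j).
\]
By~\eqref{eq:diverge}, this contradicts~\eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}(iii)]
If both endpoints are atoms, Remark~\ref{rk:NW} and Theorem~\ref{thm:main} apply. Suppose, without loss of generality, that $t_+$ is infinite or not an atom. We can then choose $0<a_1<k_1<b_1<a_2<\cdots$ increasing to $t_+$ such that $\nu$ charges $[a_j,k_j)$ and $(k_j,b_j]$, and $\nu((k_j,\infty))\le2^{-j}$.

For $i\ge1$, let $\mu_i\preceq_c\nu$ be obtained by moving the $\nu$-mass of each of the intervals $(-\infty,k_i]$, $(k_i,k_{i+1}]$, $(k_{i+1},k_{i+2}],\dots$ to its barycenter. Then $\mu_i(I)=1$ and $C_{\mu_i}(k_j)=C_\nu(k_j)$ for $j\ge i$. For each $k\in I$ we have $C_{\mu_i}(k)<C_\nu(k)$ when $i$ is large. Hence, for any weights $\eps_i>0$ with sum one, $\mu:=\sum_i\eps_i\mu_i$ forms an irreducible pair with $\nu$, and
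\[
D(k_j)\le C_\nu(0)\sum_{i>j}\eps_i.
\]
We choose $\eps_i\le2^{1-i}$ decaying so quickly that $(a_j,k_j,b_j)$ satisfies the hypothesis of Lemma~\ref{le:lower} with some $M_j\ge2$ such that $C_\nu(b_j)\log M_j\ge b_j-a_j$. If potentials existed, each $[a_j,b_j]$ would contribute at least $1$ to the integral in~\eqref{eq:psi}, which is impossible.

It remains to check~\eqref{eq:NW1}. The measure $\mu$ is a sum of two sequences of point masses whose weights decay geometrically, so it has finite Shannon entropy. Every coupling of $\mu$ and $\nu$ has a density bounded by $1/\mu(\{x\})$, hence finite relative entropy. By Strassen's theorem, $\Mfin(\mu,\nu)\ne\emptyset$, and Lemma~\ref{le:exist} yields~\eqref{eq:NW1}.
\end{proof}

\section{Closing Remarks}\label{se:closing}

We end with three examples. The first contains natural pairs that are excluded by~\eqref{eq:NW2}.

\begin{example}
Let $\mu\ne\delta_0$ be any centered law and let $\nu$ be its image under $x\mapsto\lambda x$, where $\lambda>1$. Then $C_\nu(k)=\lambda C_\mu(k/\lambda)\ge\lambda C_\mu(k)$. The pair is irreducible and $w\le1/(\lambda-1)$. Potentials therefore exist for every cost, and for $c=0$,
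\[
H(\pi^*|\mu\otimes\nu)\le\int f\,d\mu\le\frac8{\lambda-1}.
\]
No moment beyond the first is needed. Theorem~\ref{thm:main} also covers two distinct lognormal laws with the same mean, for which $w$ tends to zero at both ends of $I$.
\end{example}

The second example shows that neither compact support nor smooth positive densities can replace the integral test.

\begin{example}\label{ex:uniform}
Let $\nu$ be uniform on $[-1,1]$. For $\alpha\ge2$, let $D(k)=\eps(1-k^2)^\alpha$ on $[-1,1]$. If $\eps>0$ is small, $\mu(dx):=(\frac12-D''(x))\,dx$ is a probability measure on $[-1,1]$ with density between $1/4$ and $3/4$, and $(\mu,\nu)$ is irreducible with gap $D$. Since $C_\nu(k)=(1-|k|)^2/4$, Theorem~\ref{thm:nec}(i) shows that, for any cost,
\[
\text{potentials exist}\quad\Longleftrightarrow\quad\alpha<3.
\]
On the other hand, \eqref{eq:NW1} holds for every $\alpha$. To see this, divide each of the intervals $\pm[1-2^{-j},1-2^{-j-1}]$, $j\ge0$, into equal cells with length of order $\delta2^{-j\alpha/2}$. Let $\eta$ be obtained by moving the $\nu$-mass of each cell to its midpoint. On a cell $B$ we have $0\le P_\nu-P_\eta\le|B|^2\le D$ if $\delta$ is small, so $\mu\preceq_c\eta\preceq_c\nu$. Moreover, $\eta$ has finite Shannon entropy. By the data processing inequality, this entropy bounds $H(\pi|\mu\otimes\nu)$ when $\pi$ is the composition of martingale couplings from $\mu$ to $\eta$ and from $\eta$ to $\nu$. Lemma~\ref{le:exist} now gives~\eqref{eq:NW1}. The choice $\alpha=3$ is the polynomial counterexample mentioned in the Introduction.
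\end{example}

The last example shows that the regularity in Theorem~\ref{thm:nec}(i) cannot be omitted, and that the finer condition $K<\infty$ can be exact where $J<\infty$ is not.

\begin{example}
Let $\nu(\{j\})=2^{-|j|}/3$ for $j\in\Z$, let $(\mu,\nu)$ be irreducible, and let $c=0$. Here $C_\nu(k)\asymp2^{-|k|}$ and $D<1$. We claim that
\[
\text{potentials exist}\quad\Longleftrightarrow\quad\sum_{j\in\Z}2^{-|j|}\log\frac1{D(j)}<\infty\quad\Longleftrightarrow\quad K(\mu,\nu)<\infty.
\]
Suppose that potentials exist. We apply Lemma~\ref{le:lower} to $(j-1,j,j+1)$ with $M=2^{-|j|}/(6D(j))$, whenever this number is at least $2$. Then \eqref{eq:psi} shows that the series converges.

Next, a law on $\Z$ with mean $k$ has variance at least $\operatorname{dist}(k,\Z)/2$. On $[j,j+1]$ the function $D$ is concave, so we also have $v\ge4\min\{D(j),D(j+1)\}^2$ there. Together,
\[
\int_j^{j+1}\frac{dk}{v(k)}\lesssim1+\log\frac1{D(j)}+\log\frac1{D(j+1)}.
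\]
Convergence of the series thus implies $K(\mu,\nu)<\infty$, and Theorem~\ref{thm:bounds}(ii) completes the proof of the claim. If $D$ is the linear interpolation of $D(j)=\eps8^{-|j|}$ and $\mu:=\nu-D''$ for small $\eps$, then potentials exist although $J(\mu,\nu)=\infty$.
\end{example}

For a single pair with irregular tails, we have the sufficient condition $K<\infty$ and the necessary condition of Lemma~\ref{le:lower}, but no explicit criterion that is exact in every case. The variance estimate uses the order of the real line, and we do not know its analogue in higher dimensions.

\end{document}
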